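\documentclass[reqno]{amsart}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title[A short proof for the generalized CQ method]
{A short proof of strong convergence of the generalized CQ method in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The strong convergence theorem of He and Shi covers a large family of CQ algorithms. The usual proof of such a theorem identifies all weak cluster points of the iterates, deduces weak convergence, and then upgrades it to strong convergence. We give a proof without these stages: one weak cluster point, substituted into the inequality that defines $Q_n$, yields norm convergence of the whole sequence. Only the projection theorem and weak compactness are quoted. The same argument shows that the error terms need tend to zero only along a subsequence.
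\end{abstract}

\maketitle

\section{Introduction}

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $F(T)$ is the set of fixed points of a mapping $T:C\to C$. We call $T$ \emph{$L$-Lipschitz} if
\[
\|Tx-Ty\|\leq L\|x-y\|,\qquad x,y\in C,
\]
and \emph{nonexpansive} if this holds with $L=1$. We call $I-T$ \emph{demiclosed at zero} if $p\in F(T)$ whenever a sequence $\{z_k\}\subset C$ converges weakly to $p\in C$ and $\|z_k-Tz_k\|\to0$.

Mann's iteration for a nonexpansive mapping can fail to converge in norm \cite{GL}. The CQ method of Nakajo and Takahashi \cite{NT} repairs this by projecting the starting point, at each step, onto the intersection of two sets that contain $F(T)$. The device goes back to Haugazeau \cite{Ha} and was developed in \cite{BC01,Co,SS}. He and Shi placed its Mann, Ishikawa and Halpern versions under the following theorem, the main result of their paper.

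\begin{theorem}[{see \cite[Theorem 3.1]{HS}}]\label{HS}
Suppose that $T:C\to C$ is $L$-Lipschitz, that $F(T)$ is nonempty, closed and convex, and that $I-T$ is demiclosed at zero. Take numbers $L+1\leq\mu_n\leq\mu<\infty$ and functions $\theta_n:C\to[0,\infty)$. Starting from any $x_0\in C$, put
\begin{equation}\label{scheme}
\left\{\begin{array}{l}
C_n=\{z\in C: \|x_n-Tx_n\|\leq\mu_n\|x_n-z\|+\theta_n(z)\},\\
Q_n=\{z\in C: \langle z-x_n,x_n-x_0\rangle\geq 0\},\\
x_{n+1}=P_{C_n^*\cap Q_n}x_0,
\end{array}\right.
\end{equation}
where $P$ denotes metric projection and $C_n^*$ is any closed convex set satisfying $F(T)\subset C_n^*\subset C_n$. If $\theta_n(x_{n+1})\to0$, then $x_n\to P_{F(T)}x_0$ in norm.
\end{theorem}

\begin{remark}
The established proof has four parts:

($P_1$) show that $F(T)\subset Q_n$, that $\|x_n-x_0\|$ increases to a finite limit, and that $\|x_n-Tx_n\|\to0$;

($P_2$) show that every weak cluster point is a point of $F(T)$ nearest to $x_0$, so that all of them coincide;

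($P_3$) deduce weak convergence, since the sequence is bounded and has only one weak cluster point;

($P_4$) pass from weak to strong convergence by the Kadec--Klee property, or by the computation that proves it.

In \cite{HS}, most of ($P_2$) and all of ($P_3$) and ($P_4$) are contained in a lemma quoted from Martinez-Yanes and Xu \cite{MX}. The most economical complete version known to us is that of Alotaibi, Combettes and Shahzad \cite[Proposition 2.1]{ACS}, written for half-spaces. The same route is taken for general convex sets in \cite[Proposition 1]{BJR} and, recently, for random half-spaces in \cite[Theorem 3.1]{Ma}.
\end{remark}

Our proof keeps ($P_1$), treats just one cluster point in ($P_2$), and has no counterpart of ($P_3$) or ($P_4$). The observation behind it is that a fixed point lies in \emph{every} $Q_n$, even if it was found along a subsequence. Membership in $Q_n$ is already a bound on the distance to $x_n$, and for a cluster point this bound tends to zero.

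Part ($P_1$) belongs to the works just cited, and the bound itself, \eqref{key} below, is a standard projection inequality. In particular, Bednarczuk, Jezierska and Rutkowski \cite[Proposition 6(ii)]{BJR} record it at the solution as an error estimate, after obtaining convergence by the route above. Our contribution is to use it in place of that route.

Section 3 contains the whole proof. Section 4 gives an application. Section 5 explains why the Cauchy argument known for the monotone variants cannot prove Theorem \ref{HS}.

\section{Preliminaries and lemmas}

We write $\to$ for norm convergence and $\rightharpoonup$ for weak convergence. Two textbook facts are needed; see \cite[Chapter 3]{BC17}. The earlier proofs rely on both as well.

\begin{lemma}[projection theorem]\label{proj}
If $K\subset H$ is nonempty, closed and convex and $x\in H$, then $K$ has a unique point $P_Kx$ nearest to $x$, and
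\[
\langle z-P_Kx,P_Kx-x\rangle\geq0,\qquad z\in K.
\]
\end{lemma}

\begin{lemma}[weak compactness]\label{weak}
Every sequence in a bounded closed convex subset of $H$ has a subsequence that converges weakly to a point of that set.
\end{lemma}

\section{Main result}

We prove Theorem \ref{HS} in a slightly stronger form, keeping only the hypotheses that the argument uses.

\begin{theorem}\label{main}
Suppose that $T:C\to C$ has a fixed point and that $I-T$ is demiclosed at zero. In \eqref{scheme}, let $x_0\in C$, $0\leq\mu_n\leq\mu<\infty$ and $\theta_n:C\to[0,\infty)$, and let $C_n^*$ be closed and convex with $F(T)\subset C_n^*\subset C_n$. Then $\{x_n\}$ is well defined. If $\liminf_{n\to\infty}\theta_n(x_{n+1})=0$, it converges in norm to a point of $F(T)$ nearest to $x_0$.
\end{theorem}

\begin{proof}
Put $d(z)=\|z-x_0\|^2$. Since $d(z)-d(x_n)=\|z-x_n\|^2+2\langle z-x_n,x_n-x_0\rangle$, the inequality defining $Q_n$ reads
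\begin{equation}\label{key}
\|z-x_n\|^2\leq d(z)-d(x_n),\qquad z\in Q_n.
\end{equation}

We have $F(T)\subset C=Q_0$. If $F(T)\subset Q_n$, then the closed convex set $C_n^*\cap Q_n$ contains $F(T)$, so by Lemma \ref{proj} the point $x_{n+1}$ exists and $F(T)\subset C_n^*\cap Q_n\subset Q_{n+1}$. Thus every $Q_n$ contains both $F(T)$ and $x_{n+1}$. By \eqref{key}, $d(x_n)$ is nondecreasing, with a limit $\ell\leq\inf_{F(T)}d$. As $x_{n+1}\in C_n$, \eqref{key} with $z=x_{n+1}$ also gives
\[
\|x_n-Tx_n\|\leq\mu\sqrt{\ell-d(x_n)}+\theta_n(x_{n+1}).
\]

The right side tends to $0$ along a subsequence. By Lemma \ref{weak}, a further subsequence of $\{x_n\}$ converges weakly to a point $p$ of $\{z\in C:d(z)\leq\ell\}$, and $p\in F(T)$ by demiclosedness. Hence $p$ minimizes $d$ on $F(T)$. Being a fixed point, $p$ lies in every $Q_n$, so \eqref{key} gives, for the whole sequence,
\[
\|p-x_n\|^2\leq\ell-d(x_n)\to0.\qedhere
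\]
\end{proof}

When $F(T)$ is closed and convex, its point nearest to $x_0$ is $P_{F(T)}x_0$ by definition. This proves Theorem \ref{HS}.

\begin{remark}
In \cite{HS}, the Lipschitz condition and the bound $\mu_n\geq L+1$ ensure that $F(T)\subset C_n$. This inclusion is already part of the hypothesis on $C_n^*$, which is why they can be omitted. The change from $\lim$ to $\liminf$ comes from the new ending: ($P_2$) needs the residual $\|x_n-Tx_n\|$ to vanish along every weakly convergent subsequence, whereas we use only one.
\end{remark}

\section{Applications of the main result}

The algorithms in \cite[Sections 5--7]{HS} are reduced there to Theorem \ref{HS}, and we do not repeat those reductions. We illustrate the weaker error condition on the method of Nakajo and Takahashi. For this application we quote Browder's demiclosedness principle: if $T:C\to C$ is nonexpansive, then $I-T$ is demiclosed at zero. For such $T$, the set $F(T)$ is also closed and convex. Both facts are in \cite[Chapter 4]{BC17}.

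\begin{theorem}\label{mann}
Suppose that $T:C\to C$ is nonexpansive and has a fixed point. Take $\alpha_n\in[0,1]$ with $\limsup_{n\to\infty}\alpha_n>0$. Starting from $x_0\in C$, put
\[
\left\{\begin{array}{l}
y_n=(1-\alpha_n)x_n+\alpha_nTx_n,\\
D_n=\{z\in C:\|y_n-z\|\leq\|x_n-z\|\},\\
x_{n+1}=P_{C_n^*\cap Q_n}x_0,
\end{array}\right.
\]
where $Q_n$ is as in \eqref{scheme} and $C_n^*$ is closed and convex with $F(T)\subset C_n^*\subset D_n$. Then $x_n\to P_{F(T)}x_0$.
\end{theorem}

\begin{proof}
For $z\in D_n$ we have $\alpha_n\|x_n-Tx_n\|=\|x_n-y_n\|\leq2\|x_n-z\|$. Choose $a>0$ such that $\alpha_n\geq a$ for infinitely many $n$. Put $\theta_n\equiv0$ for these $n$ and $\theta_n\equiv\|x_n-Tx_n\|$ for the others, and let $\mu_n=2/a$. Then $D_n\subset C_n$ for all $n$, and Theorem \ref{main} applies.
\end{proof}

\begin{remark}
With $\inf_n\alpha_n>0$ this is \cite[Theorem 4.3]{HS}, and the further choice $C_n^*=D_n$ gives the theorem of \cite{NT}. A subsequential condition on the coefficients was used for the monotone C method by Kimura and Takahashi \cite{KT}.
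\end{remark}

\section{Relations of different algorithms}

The monotone Q, monotone C and monotone CQ methods of \cite[Section 8]{HS} all have the form $x_{n+1}=P_{E_n}x_0$, where $E_n$ is closed and convex and $F(T)\subset E_n\subset D_n$. In the first, $E_n\subset Q_n$ by construction. In the other two the sets $E_n$ decrease, so $E_0\subset C=Q_0$ and, by Lemma \ref{proj}, $E_n\subset E_{n-1}\subset Q_n$ for $n\geq1$. Each method is therefore the case $C_n^*=E_n$ of Theorem \ref{mann}. This reduction is due to He and Shi.

When the $E_n$ decrease, $x_m\in Q_n$ for all $m>n$, and \eqref{key} shows that $\{x_n\}$ is a Cauchy sequence. Continuity of $T$ can then replace demiclosedness, and no weak limit is needed; compare \cite{BCW,SQ}. This shortcut is not available in the generality of \eqref{scheme}. The following example uses a Gaussian curve, a device that also appears in the counterexamples of Bauschke and Tung \cite{BT}.

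\begin{proposition}
There are data satisfying all hypotheses of Theorem \ref{HS} except demiclosedness for which $\{x_n\}$ has no norm convergent subsequence.
\end{proposition}

\begin{proof}
Let $u_t\in L^2(\mathbb R)$ be the function $s\mapsto e^{-2(s-t)^2}$, normalized to have norm one. Then $\langle u_t,u_{t'}\rangle=e^{-(t-t')^2}$, and $u_t\rightharpoonup0$ as $t\to\infty$. In $H=\mathbb R\oplus L^2(\mathbb R)$ put $x_0=0$, $q=(1+e^4,0)$ and, for $n\geq1$,
\[
t_n=\sum_{k=1}^{n-1}\frac1k,\qquad
\rho_n=\exp\Big(\sum_{k=1}^{n-1}\frac1{k^2}\Big)\in[1,e^2],\qquad
x_n=(1,\rho_nu_{t_n}).
\]
These points lie in $C=\{z:\|z\|\leq\|q\|\}$. Since $x_n\rightharpoonup(1,0)$ and $\|x_n-(1,0)\|\geq1$, no subsequence converges in norm.

Let $C_n^*$ be the segment $[x_{n+1},q]$. For $n\geq1$,
\[
\langle x_{n+1},x_n\rangle=1+\rho_n^2=\|x_n\|^2\leq\langle q,x_n\rangle.
\]
As $Q_0=C$, we get $x_{n+1},q\in Q_n$ for all $n\geq0$, and so $C_n^*\subset Q_n\cap Q_{n+1}$. By \eqref{key}, $x_{n+1}$ is the point of $Q_{n+1}$ nearest to $x_0$. Hence $x_{n+1}=P_{C_n^*\cap Q_n}x_0$.

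Finally, for $x\in C$ define
\[
g(x)=\min\Big\{1,\ \inf_{n\geq1}\Big(\|x-x_n\|+\frac1n\Big)\Big\},\qquad
Tx=x+g(x)(q-x).
\]
The function $g$ is $1$-Lipschitz, and it is positive because $\{x_n\}$ has no norm convergent subsequence. As $C$ is bounded and convex, $T$ maps $C$ into itself and is $L$-Lipschitz for some $L$. Moreover $F(T)=\{q\}$, and $\|x_n-Tx_n\|\leq2\|q\|/n$ for $n\geq1$. With $\mu_n=L+1$ and $\theta_n\equiv\|x_n-Tx_n\|$, we have $F(T)\subset C_n^*\subset C_n=C$ and $\theta_n(x_{n+1})\to0$.
\end{proof}

\begin{thebibliography}{00}

\bibitem{ACS}
A. Alotaibi, P.L. Combettes, N. Shahzad, Best approximation from the Kuhn--Tucker set of composite monotone inclusions, arXiv:1401.8005 (2014).

\bibitem{BCW}
H.H. Bauschke, J. Chen, X. Wang, A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition, arXiv:1211.1639 (2012).

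\bibitem{BC01}
H.H. Bauschke, P.L. Combettes, A weak-to-strong convergence principle for Fej\'er-monotone methods in Hilbert spaces, Math. Oper. Res. 26:248--264 (2001).

\bibitem{BC17}
H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer (2017).

\bibitem{BT}
H.H. Bauschke, T.T. Tung, A family of alternating projection examples whose Ces\`aro means fail to converge strongly, arXiv:2611.14829 (2026).

\bibitem{BJR}
E.M. Bednarczuk, A. Jezierska, K.E. Rutkowski, Proximal primal-dual best approximation algorithm with memory, arXiv:1610.08697 (2016).

\bibitem{Co}
P.L. Combettes, Strong convergence of block-iterative outer approximation methods for convex optimization, SIAM J. Control Optim. 38:538--565 (2000).

\bibitem{GL}
A. Genel, J. Lindenstrauss, An example concerning fixed points, Israel J. Math. 22:81--86 (1975).

\bibitem{Ha}
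Y. Haugazeau, Sur les in\'equations variationnelles et la minimisation de fonctionnelles convexes, Th\`ese, Universit\'e de Paris (1968).

\bibitem{HS}
S. He, T. Shi, Strong convergence theorems by generalized CQ method in Hilbert spaces, arXiv:2001.02194 (2020).

\bibitem{KT}
Y. Kimura, W. Takahashi, On a hybrid method for a family of relatively nonexpansive mappings in a Banach space, J. Math. Anal. Appl. 357:356--363 (2009).

\bibitem{Ma}
J.I. Madariaga, An abstract stochastic Haugazeau method for best approximation, arXiv:2603.00891 (2026).

\bibitem{MX}
C. Martinez-Yanes, H.K. Xu, Strong convergence of the CQ method for fixed point iteration processes, Nonlinear Anal. 64:2400--2411 (2006).

\bibitem{NT}
K. Nakajo, W. Takahashi, Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups, J. Math. Anal. Appl. 279:372--379 (2003).

\bibitem{SS}
M.V. Solodov, B.F. Svaiter, Forcing strong convergence of proximal point iterations in a Hilbert space, Math. Program. 87:189--202 (2000).

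\bibitem{SQ}
Y. Su, X. Qin, Monotone CQ iteration processes for nonexpansive semigroups and maximal monotone operators, Nonlinear Anal. 68:3657--3664 (2008).

\end{thebibliography}
\end{document}
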